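# Sharing Subterms Changes Which Horn Classes Are Learnable from Interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether learnability of first order Horn expressions depends on how their size is measured. The setting is exact learning from finite interpretations, over a fixed signature without equality, with hypotheses that are conjunctions of clauses. We construct a class of 16-clause expressions that is learnable in polynomial time when repeated subterms are counted once, and requires exponential query complexity under the standard string size. We then consider a family of size measures that interpolates between these two. Any two of its members that are not polynomially related give incomparable notions of learnability. For this family, this is a converse to a theorem of Arias and Khardon. Finally, learnability with shared subterms does transfer to string size if every hypothesis is range restricted or constrained. Our 16-clause expressions fail to be constrained in only one clause.

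**Keywords:** Inductive Logic Programming, Query Learning, Horn Expressions, Succinctness, Lower Bounds

## 1. Introduction

A polynomial bound on the cost of learning is a statement about some measure of size, and Inductive Logic Programming offers more than one. A propositional clause is a list of literals, so there is little to choose. A first order clause contains nested terms, and a term with $n$ distinct subterms may need exponentially many symbols when written out.

Arias and Khardon (2006) examined this choice. They showed that the usual syntactic parameters do not capture the standard measure, *StringSize*, or its equivalent, *TreeSize*. The parameters do capture *DAGSize*, which counts a repeated subterm once. Their Theorem 2 shows that polynomially related measures can be exchanged without affecting learnability. Their Remark 1 explains how, for unrelated measures, an algorithm designed for one may ask queries that are too large for the other.

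That remark concerns a particular algorithm. It leaves open whether another algorithm could always avoid the large queries, in which case the condition in their theorem could be dropped. This would be plausible, since it is not clear why a learner should need a term exponentially longer than the whole target.

This paper shows that the condition cannot be dropped. We consider deterministic learners that use membership and equivalence queries, with finite interpretations as examples and conjunctions of equality-free clauses as hypotheses. The lower bounds concern the total size of the queries and allow unlimited computation.

- **An exponential separation.** There is a class of expressions with 16 definite clauses that is properly learnable in polynomial time under *DAGSize*, from equivalence queries alone. Under *TreeSize*, targets of size $O(n)$ force query complexity $2^n-1$. The counterexamples have $O(n)$ objects for Horn hypotheses and $2^{O(\sqrt n)}$ objects in general (Theorem 7).
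- **A class that sharing does not help.** With 12 clauses, three literals and four variables per clause, the query complexity can be exponential in the number $t$ of distinct terms per clause (Theorem 8). The VC dimension for these parameters is only $O(t\log t)$.
- **An exact criterion.** Within a family of measures between *DAGSize* and *TreeSize*, learnability transfers from one measure to another for all classes if and only if the two are polynomially related (Theorem 10 and Corollary 11).
- **A boundary.** If every hypothesis of a learner is range restricted or constrained, then the learner can be converted from *DAGSize* to *TreeSize* (Theorem 12).

Several earlier results are related. Pitt and Valiant (1988) showed, under a complexity assumption, that the form of hypotheses affects PAC learnability. Here the hypotheses stay the same, only their price changes, and no such assumption is needed. Marušić and Worrell (2015) saved an exponential factor in learning multiplicity tree automata by representing counterexamples as DAGs. The earlier algorithm for that problem is already polynomial when the size of counterexamples is taken into account. We know of no previous class of Horn expressions shown to be learnable under one of *DAGSize* and *TreeSize* and not under the other.

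Our adversary follows Angluin (1988, 1990), in that each answer excludes few members of a large set of targets. The closest constructions are those of Konev et al. (2018) and Funk et al. (2021) for description logics. They hide a word in the target and use background axioms to make queries about it uninformative, and we borrow that idea. What we add is a Horn consequence common to all the targets. It is the useful hypothesis to ask, and no short hypothesis can take its place.

Section 2 fixes the model and Section 3 defines the expressions. Section 4 constructs the adversary. Sections 5 and 6 derive the separations, Section 7 gives the conversion, and Section 8 discusses what remains open.

## 2. Preliminaries

### 2.1. Expressions and their sizes

Our signature has a constant $e$, unary function symbols $g_0,g_1,s$, a binary function symbol $f$, and predicates $W/1$, $P/1$, $L/3$, $K/3$, $Q/3$ and $D/4$. There is no equality. We omit parentheses after unary function symbols.

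A *clausal expression* is a finite conjunction of universally quantified clauses. It is *Horn* if each clause has at most one positive literal. A clause with exactly one is *definite*. The negated atoms of a clause form its *antecedent*, and the others form its *consequent*. When we say that a term occurs in an expression, we include occurrences as a subterm. A clause is *range restricted* if all its terms occur in its antecedent, and *constrained* if all occur in its consequent. An expression has one of these properties if all its clauses have that property.

All interpretations are finite, and $|I|$ is the number of objects of $I$. The *concept* represented by an expression is its set of finite models. Two expressions are *equivalent* if they represent the same concept.

Following Arias and Khardon (2006), $\mathit{TreeSize}(E)$ is the number of nodes in the syntax tree of $E$. It is within a constant factor of the string length. $\mathit{DAGSize}(E)$ is the number of nodes left after identical terms are merged. Atoms are not merged, and both sizes are at least 1. We also consider measures between these two.

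*Definition 1.* A *term cost* is a computable function $\mu$ from terms to positive integers such that

(i) $\mu(r_j)\le\mu(h(r_1,\dots,r_q))\le 1+\mu(r_1)+\dots+\mu(r_q)$ for every function symbol $h$ and every $j$, with $\mu(e)=1$, and

(ii) replacing all variables of a term by $e$ does not change its cost.

The associated measure is
$$\mathit{Size}_\mu(E)=\mathit{DAGSize}(E)+\max\{\mu(r)\mid r\text{ occurs in }E\},$$
where the maximum of the empty set is 0.

By induction $\mu(r)\le\mathit{TreeSize}(r)$, so $\mathit{DAGSize}\le\mathit{Size}_\mu\le2\,\mathit{TreeSize}$. Two measures are *polynomially related* if, on clausal expressions, each is bounded by a polynomial in the other.

*Example 1.* The cost $\mu=1$ gives *DAGSize* up to an additive constant. The cost $\mu=\mathit{TreeSize}$ gives a measure polynomially related to *TreeSize*. A third cost replaces variables by $e$ and then counts nodes, charging only once for two identical arguments of the same occurrence of $f$. It is linear in the depth for complete binary trees and exponential for Fibonacci trees. No two of the three measures are polynomially related.

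### 2.2. The learning model

We use exact learning (Angluin, 1988) from interpretations (De Raedt and Džeroski, 1994). A *membership query* asks whether an interpretation satisfies the target. An *equivalence query* presents a hypothesis. The answer is `Yes` if the hypothesis is equivalent to the target, and otherwise it is an interpretation on which the two differ. Learners are deterministic, and hypotheses are clausal expressions over the signature.

Fix a measure of size. The *query complexity* at a stage of a run is the total size of the hypotheses and interpretations submitted so far. The size $m$ of the target is the least size of a clausal expression equivalent to it. Let $N$ be the size of the largest counterexample received so far, or 1 if there is none.

*Definition 2* (after Hellerstein et al., 1996). A class is *learnable* under the measure if some algorithm always halts with an expression equivalent to the target, and its query complexity at every stage is bounded by a fixed polynomial in $m$ and $N$. The class is *properly* learnable if the hypotheses can be taken from the class itself.

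## 3. A family of Horn expressions

Fix $n\ge1$. A *word of length $j$* is a term obtained by applying $j$ symbols from $\{g_0,g_1\}$ to $e$. A word of length $n+1$ is called *long*. The *numeral* $\underline j$ is $s^je$.

The ten *base clauses* are as follows, where $x,y,i,z$ are variables and $a,b$ range over $\{0,1\}$.

$$
\begin{aligned}
W(z)&\to L(e,e,z) &&(1)\\
L(x,i,z)&\to L(g_ax,\,si,\,z) &&(2)\\
L(x,i,z)&\to D(g_0x,\,g_1x,\,si,\,z) &&(3)\\
D(x,y,i,z)&\to D(g_ax,\,g_by,\,si,\,z) &&(4)\\
D(x,x,i,z)&\to Q(x,i,z) &&(5)\\
Q(x,\underline{n+1},g_0z)\wedge Q(x,\underline{n+1},g_1z)&\to W(x) &&(6)
\end{aligned}
$$

Informally, $L$ generates words and $D$ generates pairs of distinct words. The predicate $Q$ records an object that is the value of both words in such a pair. The last argument remembers which fact about $W$ started the derivation.

To these clauses we add one of three *locks*. The *empty lock* has no clauses. Each of the other two comes with a ground term $\kappa$, called its *key*.

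The *tree lock* has key $\kappa=\tau_n$, where $\tau_0=e$ and $\tau_{j+1}=f(\tau_j,\tau_j)$. Its four clauses are

$$
\begin{aligned}
W(z)&\to K(e,e,z) &&(7)\\
K(x,i,z)&\to K(f(x,x),\,si,\,z) &&(8)\\
K(x,i,z)&\to Q(g_ax,\,si,\,z). &&(9)
\end{aligned}
$$

The *explicit lock* can have any ground term as its key. Let $r_1,\dots,r_d=\kappa$ be the distinct subterms of the key. The lock has a clause (10) for each $r_j=h(r_{j_1},\dots,r_{j_q})$, where $0\le q\le2$, and the two clauses (11):

$$
\begin{aligned}
W(z)\wedge\bigwedge_{p=1}^{q}K(x_p,\underline{j_p},z)&\to K(h(x_1,\dots,x_q),\underline j,z) &&(10)\\
K(x,\underline d,z)&\to Q(g_ax,\underline{n+1},z). &&(11)
\end{aligned}
$$

Its *TreeSize* is $O(d^2+n)$. For the other two locks we put $d=0$.

Let $B$ consist of the base clauses, a lock, and possibly one *padding clause* $\neg P(\rho)$ with $\rho$ ground. Padding is used only in Section 6. For a ground term $r$, define
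$$T_r=B\wedge W(g_0r)\wedge W(g_1r).$$
The *candidates* are the $2^n$ expressions $T_w$ in which $w$ is a word of length $n$.

We call clauses (1)–(5) and (7)–(11) *threaded*. Each has a nonempty antecedent, and all its atoms have the variable $z$ as their last argument.

LEMMA 1. *Suppose $I\models T_r$ for some ground term $r$. Then $I$ falsifies at most $|I|$ candidates. If there is a key, then also $I\models T_\kappa$.*

*Proof.* Let $z$ be the value of $g_0r$ or of $g_1r$, so that $W(z)$ holds. Suppose that distinct long words $u,u'$ have the same value $x$. Name them so that $u$ has $g_0$ at the innermost position where they differ.

Clauses (1) and (2) generate their common inner part, (3) handles the first difference, and (4) handles the remaining positions. This gives $D(x,x,\underline{n+1},z)$, and (5) gives $Q(x,\underline{n+1},z)$. Since this holds for both choices of $z$, clause (6) gives $W(x)$.

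Thus an object at which $W$ is false is the value of at most one long word, and $W$ is false for at most $|I|$ long words. As $I\models B$, a candidate $T_w$ is false only if $g_0w$ or $g_1w$ is one of those words. This proves the first claim.

Either nonempty lock derives $Q(g_a\kappa,\underline{n+1},z)$ from $W(z)$, for both values of $a$. Clause (6) then gives $W(g_0\kappa)$ and $W(g_1\kappa)$. □

LEMMA 2. *Suppose there is a key. There is a procedure that asks at most $N+1$ equivalence queries, each a candidate or $T_\kappa$, and receives* `Yes` *whenever the target is a candidate or $T_\kappa$. With terms stored as DAGs, it runs in time polynomial in $N$ and $\mathit{DAGSize}(T_\kappa)$.*

*Proof.* Ask $T_\kappa$. Given a counterexample $I$, list the words $w$ of length $n$ for which $W(g_0w)$ or $W(g_1w)$ is false in $I$, stopping after at most $|I|$ words. Ask $T_w$ for each listed word.

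If the target is a candidate, it implies $T_\kappa$ by Lemma 1. Hence $I$ satisfies $T_\kappa$ and falsifies the target. By Lemma 1 again, the list is complete, so it contains the target's word.

To produce the list, let $Z_n$ be the set of objects $x$ for which $W(g_0x)$ or $W(g_1x)$ is false. For $j<n$ let $Z_j=\{x\mid g_0x\in Z_{j+1}\text{ or }g_1x\in Z_{j+1}\}$. A depth-first search over words that stays in $Z_j$ at depth $j$ meets no dead ends. It therefore takes polynomial time per listed word. □

## 4. Answering queries without revealing the target

We now show that a learner who never writes the key makes very slow progress. Counterexamples are assembled from two kinds of interpretations. The first satisfies nearly all candidates, and the second satisfies none.

### 4.1. Two kinds of interpretations

For the empty lock, references to $\kappa$ below are to be ignored.

LEMMA 3. *For every set $S$ of long words there is an interpretation $M_S$ of size $O(d+n(|S|+1))$, with $P$ empty and with a distinguished object $*$, such that:*

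*(a) $M_S$ satisfies the threaded clauses of $B$ and the following strengthening of (6):*
$$Q(x,\underline{n+1},z)\to W(x).\tag{6$'$}$$

*(b) $W(u)$ holds for every long word $u\notin S$.*

*(c) When all variables are assigned $*$, an atom is false unless its last argument is a long word outside $S$ or one of the terms $g_0\kappa,g_1\kappa$.*

*Proof.* Let $G$ be the set of all subterms of $\underline{n+1}$, $\underline d$, $g_0\kappa$, $g_1\kappa$ and the members of $S$. The domain is $G\cup\{o_1,\dots,o_{n+1},*\}$, which has the stated size. Put $A_0=\{e\}$. For $1\le j\le n+1$, let $A_j$ consist of $o_j$ and the words of length $j$ in $G$.

The value of $h(x_1,\dots,x_q)$ is given by the first rule that applies:

- If the arguments and the term $h(x_1,\dots,x_q)$ belong to $G$, the value is that term.
- If $h\in\{g_0,g_1\}$ and $x_1\in A_j$ with $j\le n$, the value is $o_{j+1}$.
- Otherwise the value is $*$.

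Both $g_0$ and $g_1$ map $A_j$ into $A_{j+1}$ for $j\le n$. We also have *unique decomposition*: a member of $G$ is obtained only by applying its own outer symbol to its own arguments. Assign $*$ to all variables. By induction, a term has value $r\in G$ exactly when it is $r$, and has a value in $A_j$ exactly when it is a word of length $j$.

The extension of $W$ is
$$X=(A_{n+1}\setminus S)\cup\{g_0\kappa,g_1\kappa\}.$$
Every atom whose last argument lies outside $X$ is false. This gives (b) and (c).

Call an object a *counter* if it is one of $\underline0,\dots,\underline{n+1}$. For $z\in X$, define the remaining atoms as follows.

- $Q(x,i,z)$ holds iff $i\ne\underline{n+1}$ or $x\in X$.
- If $i$ is not a counter, then $L(x,i,z)$ and $D(x,y,i,z)$ hold.
- For a counter $\underline j$, the atom $L(x,\underline j,z)$ holds iff $x\in A_j$. The atom $D(x,y,\underline j,z)$ holds iff $x,y\in A_j$ and they are not the same member of $G$.
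- For the tree lock, $K(x,i,z)$ holds if $i$ is not a counter. For a counter $i=\underline j$, it holds iff $x$ is the value of $\tau_j$.
- For the explicit lock, $K(x,i,z)$ holds iff $(x,i)=(r_j,\underline j)$ for some $j$.
- For the empty lock, $K$ is empty.

It remains to check (a). Clause (6′) holds by the definition of $Q$. If the antecedent of a threaded clause is true, then $z\in X$. Clauses (1), (7), (10) and (11) then follow directly from the definitions.

In (2), (3), (4) and (8), the consequent is true when $si$ is not a counter. Otherwise unique decomposition gives $i=\underline j$ with $j\le n$, and (2) and (8) follow at once. For (3), the values $g_0x$ and $g_1x$ lie in $A_{j+1}$ and cannot be the same member of $G$. For (4), the values lie in $A_{j+1}$, and $g_ax=g_by\in G$ would force $x=y\in G$, contrary to the antecedent.

In (5), only $i=\underline{n+1}$ matters, and then the antecedent forces $x=o_{n+1}\in X$. In (9), only $si=\underline{n+1}$ matters. Then $i=\underline n$ and $x=\tau_n$, so $g_ax\in X$. □

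Distinct candidates $T_w,T_{w'}$ are therefore inequivalent. Indeed, we may assume that $w$ is not the key, and then $M_{\{g_0w\}}$ falsifies $T_w$ and satisfies $T_{w'}$.

*Definition 3.* An interpretation $J$ is *blocking* if

(i) $P$ is empty,

(ii) every atom with another predicate has the truth value that $W$ has at its last argument, and

(iii) there is no object $z$ for which both $W(g_0z)$ and $W(g_1z)$ hold.

By (iii), a blocking interpretation falsifies every candidate. The simplest example is $J_0$, which has one object and no true atoms. It suffices for Horn hypotheses.

A non-Horn clause can mention many long words, and we need more interpretations to deal with it. For a clause $C$, let $S(C)$ be the set of long words that are the last argument of a positive literal of $C$ with a predicate other than $P$. Put $k=\max(6,\lceil\sqrt n\,\rceil+1)$. The next proof uses random linear hashing (Carter and Wegman, 1979).

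LEMMA 4. *Let $H$ be a clausal expression with fewer than $2^n$ positive literals. There is a blocking interpretation of size $(n+1)4^k+2$ that satisfies every clause $C$ of $H$ with $|S(C)|\ge4^k$.*

*Proof.* Identify words of length $n$ with vectors in $\mathbb F_2^n$, reading from the inside out. Choose a matrix $R\in\mathbb F_2^{2k\times n}$ and a function $\gamma:\mathbb F_2^{2k}\to\{0,1\}$ uniformly and independently. Write $R_1,\dots,R_n$ for the columns of $R$.

The objects of $J$ are $\top$, $\bot$, and the pairs $(j,y)$ with $0\le j\le n$ and $y\in\mathbb F_2^{2k}$. Put $e=(0,0)$ and
$$g_a(j,y)=(j+1,\;y+aR_{j+1})\ \text{ if }j<n,\qquad g_a(n,y)=\top\ \text{ if }a=\gamma(y).$$
All other function values are $\bot$. The predicate $P$ is empty, and any other atom holds iff its last argument is $\top$. Then $J$ is blocking, and a long word $g_aw$ has value $\top$ iff $\gamma(Rw)=a$.

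Fix $C$ with $|S(C)|\ge4^k$. If $J$ falsifies $C$, then $\gamma(Rw)=1-a$ for every $g_aw\in S(C)$. This is impossible if $S(C)$ contains both $g_0w$ and $g_1w$ for some $w$. Otherwise it prescribes $\gamma(Rw)$ on a set $U\subseteq\mathbb F_2^n$ with $|U|\ge4^k$.

Let $Y$ count the affinely independent ordered $(k+1)$-tuples from $U$ on which $R$ is constant. Each such tuple requires $k$ linearly independent vectors to lie in the kernel of $R$. Hence
$$\mathbb E[Y]\le|U|^{k+1}2^{-2k^2}.$$

Suppose $|R(U)|<2^{k-1}$. Then $R$ is constant on some $F\subseteq U$ with $|F|\ge|U|/2^{k-1}\ge2^{k+1}$. The affine span of at most $k$ points has at most $2^{k-1}\le|F|/2$ elements. Choosing points of $F$ one at a time therefore gives
$$Y\ge(|F|/2)^{k+1}\ge(|U|/2^k)^{k+1}.$$
By Markov's inequality, this case has probability at most $2^{k(k+1)-2k^2}=2^{-k(k-1)}$.

If instead $|R(U)|\ge2^{k-1}$, then $\gamma$ takes the prescribed values with probability at most $2^{-2^{k-1}}$. This is at most $2^{-k(k-1)}$ because $k\ge6$.

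So $J$ falsifies $C$ with probability at most $2^{1-k(k-1)}\le2^{-n}$. There are fewer than $2^n$ such clauses, and some choice of $R$ and $\gamma$ satisfies them all. □

### 4.2. The adversary

The *weight* of a membership query $I$ is $|I|$. The weight $\omega(H)$ of a hypothesis is 1 if it is Horn, and is its number of positive literals otherwise. Thus $1\le\omega(H)\le\mathit{DAGSize}(H)$.

LEMMA 5. *Let $H$ be a clausal expression with $\omega(H)<2^n$ in which the key, if any, does not occur. Some interpretation is a counterexample to $H$ for all but at most $\omega(H)$ candidates. Its size is $O(n+d)$ if $H$ is Horn, and $(d+1)2^{O(\sqrt n)}$ in general.*

*Proof.* Let $J=J_0$ if $H$ is Horn, and otherwise take $J$ from Lemma 4. If $J\models H$, then $J$ is a counterexample for every candidate.

Otherwise some clause $C$ of $H$ is false in $J$ under an assignment $\theta$. Put $S=S(C)$. Then $|S|\le\omega(H)$ and $|S|<4^k$.

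Define $I$ on the Cartesian product of the domains of $J$ and $M_S$. Functions act coordinatewise. An atom is true in $I$ when it is true in **at least one** coordinate. The size $|J|\,|M_S|$ obeys the stated bounds.

Assign $(\theta(x),*)$ to each variable $x$. The antecedent atoms of $C$ are true in the first coordinate, and its consequent atoms are false there. The consequent atoms are also false in the second coordinate. This follows from Lemma 3(c), the choice of $S$, the absence of the key and the emptiness of $P$. Hence $I\not\models H$.

Next we show that $I\models B$. Consider a threaded clause under any assignment. If $W(z)$ holds in the first coordinate, then so does the consequent. If not, all atoms of the clause are false in the first coordinate. The clause then has the same truth value as in $M_S$, where it holds.

For (6), suppose that both antecedent atoms are true in $I$. Since $J$ is blocking, one of them is false in the first coordinate, and so it is true in the second. Clause (6′) then gives $W(x)$ in the second coordinate. The padding clause holds because $P$ is empty.

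By Lemma 3(b), $I$ satisfies $T_w$ whenever $g_0w,g_1w\notin S$. This covers all but at most $|S|$ candidates. □

LEMMA 6. *Consider a learner that identifies every candidate. For some candidate there is a sequence of correct answers, with counterexamples of the sizes given in Lemma 5, after which the learner asks a query that either*

*(a) is a hypothesis containing the key, or*

*(b) brings the total weight of its queries to at least $2^n-1$.*

*Proof.* Until such a query is asked, answer as follows. A membership query receives `Yes` iff it satisfies some candidate. An equivalence query receives the interpretation of Lemma 5. By Lemmas 1 and 5, the number of candidates for which an answer is wrong is at most the weight of the query.

The answered queries have total weight at most $2^n-2$. So all answers are correct for at least two inequivalent candidates, and the learner must ask another query. Since weights are positive integers, (a) or (b) eventually occurs. □

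## 5. Separating TreeSize from DAGSize

Let $\mathcal C_{\rm tree}$ consist of the candidates and the expression $T_{\tau_n}$, for all $n\ge1$, built with the tree lock and no padding. Each member has 16 definite clauses, with at most three literals and four variables per clause. Every clause except (6) is constrained, and (6) is range restricted.

THEOREM 7.

*(a) Under DAGSize, $\mathcal C_{\rm tree}$ is properly learnable in polynomial time from equivalence queries alone, with query complexity $O(m^2N)$.*

*(b) For every learner of $\mathcal C_{\rm tree}$ with membership queries and clausal hypotheses, and every $n$, some target of TreeSize $O(n)$ forces query complexity at least $2^n-1$ under TreeSize. Up to that stage the counterexamples have size $2^{O(\sqrt n)}$, and size $O(n)$ if the hypotheses are Horn. In particular, $\mathcal C_{\rm tree}$ is not learnable under TreeSize or StringSize.*

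*Proof.* For (a), run the procedure of Lemma 2 with parameter $1,2,\dots$ until an answer is `Yes`. If the target has parameter $n$, this takes at most $n(N+1)$ queries, each of *DAGSize* $O(n)$.

It remains to show that $m\ge n$. Let $H$ be any clausal expression equivalent to the target. Since $J_0$ falsifies the target, $H$ has a clause $C$ with no negative literals. Since $M_\emptyset$ satisfies the target, it satisfies $C$. By Lemma 3(c), $C$ contains a long word or a term $g_a\tau_n$. Each of these has $n+2$ distinct subterms.

For (b), apply Lemma 6. Every candidate has *TreeSize* $O(n)$. A hypothesis containing $\tau_n$ has *TreeSize* at least $2^{n+1}-1$, and the total weight never exceeds the query complexity. □

The exponential order in (b) is exact for this class. Asking its members in order of $n$ costs $2^{O(m)}$ under *TreeSize*.

Removing the lock also removes the benefit of sharing. Let $\mathcal C_{\rm empty}$ consist of the candidates for all $n$, built with the empty lock and no padding. These have 12 clauses and do not use the binary function symbol. The largest number of distinct terms in a clause is $t=n+6$. Since alternative (a) of Lemma 6 cannot occur, we obtain:

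THEOREM 8. *For every learner of $\mathcal C_{\rm empty}$ with clausal hypotheses and every $t\ge7$, some target with at most $t$ terms per clause and TreeSize $O(t)$ forces query complexity at least $2^{t-6}-1$ under DAGSize. The counterexamples up to that stage have size $2^{O(\sqrt t)}$. For Horn hypotheses they have size $O(t)$, and the bound holds even if each equivalence query is charged one unit.*

For comparison, Horn expressions with $c$ clauses, and $l$ literals and $t$ terms per clause, have VC dimension $O((cl+ct)\log t)$ over a fixed signature (Arias and Khardon, 2006, Theorem 8). Here this is $O(t\log t)$.

*Remark 1.* These lower bounds need some restriction on hypotheses. With arbitrary Boolean combinations of clausal expressions, the sampling method of Bshouty et al. (1996) gives polynomial query complexity under both *TreeSize* and *DAGSize*.

To see this, guess $m$, and let $V$ be the set of clausal expressions of size at most $m$, up to renaming, that agree with the answers so far. Double the guess whenever $V$ is empty. We have $|V|\le2^{\mathrm{poly}(m)}$, and there are $2^{\mathrm{poly}(N)}$ interpretations of size at most $N$. By Hoeffding's inequality and a union bound, the majority vote of some $\mathrm{poly}(N)$ members of $V$ follows $V$ on every such interpretation on which two thirds of $V$ agree. Majority has formulas of polynomial size (Valiant, 1984). Each counterexample to the vote either increases $N$ or removes a third of $V$.

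## 6. When two measures define the same learnable classes

To treat general measures, we need to control the size of the smallest expression for a target. This is the purpose of padding.

LEMMA 9. *Let $E$ be a conjunction of definite clauses that do not mention $P$, and let $\rho$ be a ground term. Then $\rho$ occurs in every clausal expression equivalent to $E\wedge\neg P(\rho)$.*

*Proof.* Let $H$ be such an expression. Define $I$ on the subterms of $\rho$ and an extra object $*$. A function returns the term it would form if that is a subterm of $\rho$, and returns $*$ otherwise. Let $P$ hold only at $\rho$, and let all other predicates hold everywhere. Then some clause $C$ of $H$ is false in $I$ under an assignment $\theta$.

Define $I'$ on pairs of objects of $I$, with coordinatewise functions. Let $P$ hold exactly at the pairs $(\rho,y)$ with $y\ne\rho$, and let all other predicates hold everywhere. The term $\rho$ has value $(\rho,\rho)$, so $I'\models E\wedge\neg P(\rho)$.

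Under the assignment $x\mapsto(\theta(x),*)$, the only term whose value has second coordinate $\rho$ is $\rho$ itself. If $\rho$ did not occur in $C$, every atom of $C$ would have the same truth value as in $I$ under $\theta$. Then $I'$ would falsify $H$, a contradiction. □

THEOREM 10. *Let $\mu,\nu$ be term costs such that $\mathit{Size}_\nu$ is not bounded by any polynomial in $\mathit{Size}_\mu$. There are classes $\mathcal C_1,\mathcal C_2$ of Horn expressions such that:*

*(a) $\mathcal C_1$ is properly learnable from equivalence queries under $\mathit{Size}_\mu$, and is not learnable under $\mathit{Size}_\nu$;*

*(b) $\mathcal C_2$ is properly learnable from equivalence queries under $\mathit{Size}_\nu$, and is not learnable under $\mathit{Size}_\mu$.*

*Both negative statements allow membership queries and arbitrary clausal hypotheses.*

*Proof.* Write $d(r)$ for the number of distinct subterms of $r$. We claim that for every $j\ge1$ there is a ground term $\kappa_j$ with
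$$\nu(\kappa_j)\ge\bigl(d(\kappa_j)+\mu(\kappa_j)+j\bigr)^j.$$
Suppose this fails for some $j$. Replacing variables by $e$ preserves both costs and does not increase $d$. So every term of an expression $E$ has $\nu$-cost at most $(\mathit{Size}_\mu(E)+j)^j$. This contradicts the assumption.

As the costs are computable, we can compute $\kappa_j$ by search. Put
$$\Lambda_j=\nu(\kappa_j),\qquad n_j=\lceil\log_2\Lambda_j\rceil,\qquad q_j=d(\kappa_j)+\mu(\kappa_j)+j+n_j.$$
Both $\Lambda_j$ and $q_j$ tend to infinity, and $q_j=\Lambda_j^{o(1)}$. Pass to a computable subsequence on which both increase strictly, and renumber it. Then $j\le q_j$ and $j\le\Lambda_j$.

(a) Level $j$ of $\mathcal C_1$ uses $n=n_j$, the explicit lock for $\kappa_j$, and the padding clause $\neg P(\underline{q_j})$. It consists of the candidates and $T_{\kappa_j}$.

The candidates have *TreeSize* $O(q_j^2)$, and hence size $O(q_j^2)$ under both measures. By Definition 1(i), every subterm of $g_a\kappa_j$ has $\mu$-cost at most $\mu(\kappa_j)+1$. Thus $\mathit{Size}_\mu(T_{\kappa_j})=O(q_j^2)$ as well.

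By Lemma 9, a target at level $j$ has $m\ge q_j$. Running Lemma 2 on successive levels therefore has query complexity $O(jq_j^2N)=O(m^3N)$ under $\mathit{Size}_\mu$.

Under $\mathit{Size}_\nu$, either alternative of Lemma 6 gives query complexity at least $\Lambda_j-1$. The target has size $O(q_j^2)$ and the counterexamples have size $q_j2^{O(\sqrt{n_j})}$. Both are $\Lambda_j^{o(1)}$, so no polynomial bound holds.

(b) Level $j$ of $\mathcal C_2$ consists of the candidates with $n=n_j$, the empty lock, and the padding clause $\neg P(\kappa_j)$. They have $\mathit{Size}_\mu=O(q_j)$ and $\mathit{Size}_\nu=O(\Lambda_j)$.

Under $\mathit{Size}_\nu$, Lemma 9 gives $m\ge\Lambda_j$. The first $j$ levels contain at most $2j\Lambda_j$ expressions, so asking them in order costs $O(m^3)$.

Under $\mathit{Size}_\mu$, Lemma 6 forces query complexity at least $\Lambda_j-1$. The target and the counterexamples again have size $\Lambda_j^{o(1)}$. □

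COROLLARY 11. *Fix one of three conventions for hypotheses: proper, Horn, or clausal. For term costs $\mu,\nu$, the following are equivalent:*

*(i) $\mathit{Size}_\mu$ and $\mathit{Size}_\nu$ are polynomially related;*

*(ii) every class of Horn expressions learnable under $\mathit{Size}_\mu$ is learnable under $\mathit{Size}_\nu$.*

*Proof.* That (i) implies (ii) is the substitution argument of Arias and Khardon (2006, Theorem 2). The same learner works, because the sizes of its queries and of the target change only polynomially. If (i) fails, then one measure is not polynomially bounded by the other. In either case, one part of Theorem 10 refutes (ii). □

In particular, the three measures of Example 1 give pairwise incomparable collections of learnable classes.

## 7. Range restricted and constrained hypotheses

The hypotheses of Theorem 7(a) combine constrained clauses with one range restricted clause. We show that neither kind alone can produce this separation. The argument works over any fixed finite signature without equality.

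THEOREM 12. *Suppose a class is learnable under DAGSize by an algorithm $\mathcal A$, each of whose hypotheses is a range restricted expression or a constrained expression. Then the class is learnable under TreeSize, using membership queries and hypotheses obtained by deleting clauses from those of $\mathcal A$.*

*Proof.* For a hypothesis $H$ and an integer $b\ge1$, let $H_b$ consist of the clauses of $H$ whose terms all have *TreeSize* at most $b$. Then $\mathit{TreeSize}(H_b)=O(b\cdot\mathit{DAGSize}(H))$.

For an interpretation $I$, let $I^{[b]}$ have an object $*$ and objects $(x,j)$, where $x$ is an object of $I$ and $1\le j\le b$. Put
$$h\bigl((x_1,j_1),\dots,(x_q,j_q)\bigr)=\bigl(h(x_1,\dots,x_q),\;1+j_1+\dots+j_q\bigr)$$
when the second coordinate is at most $b$. All other function values are $*$. An atom with no argument $*$ takes its truth value from $I$. An atom with an argument $*$ is false if $H$ is range restricted, and true otherwise. We need two facts.

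*First, if $I\models H_b$ then $I^{[b]}\models H$.* Suppose a clause $C$ of $H$ is false in $I^{[b]}$ under some assignment. If $H$ is range restricted, the antecedent atoms of $C$ have no argument $*$, since they are true. Otherwise its consequent atoms have none, since they are false. Functions propagate $*$, so in both cases no term of $C$ has value $*$. The second coordinate of a term's value is at least its *TreeSize*. Hence $C$ belongs to $H_b$, and the first coordinates falsify it in $I$.

*Second, if $I$ falsifies the target and $b\ge m$, where $m$ is the target's TreeSize, then $I^{[b]}$ falsifies the target.* Take a smallest expression for the target and an assignment $\theta$ that falsifies one of its clauses in $I$. Under $x\mapsto(\theta(x),1)$, no term of that clause has value $*$, so the clause remains false.

Now simulate $\mathcal A$, starting with $b=1$ and forwarding its membership queries and final output. When it asks $H$, ask $H_b$. If the answer is `Yes`, stop with $H_b$. Otherwise ask a membership query on the counterexample $I$.

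- If $I$ satisfies the target, then it falsifies $H_b$ and hence $H$. Return it to $\mathcal A$.
- If $I$ falsifies the target, then $I\models H_b$, so $I^{[b]}\models H$. Ask a membership query on $I^{[b]}$. If it falsifies the target, return it to $\mathcal A$. If it does not, double $b$ and process $H$ again.

By the second fact, $b<2m$ throughout, and there are at most $\lceil\log_2m\rceil$ doublings. The algorithm $\mathcal A$ receives correct counterexamples of size at most $2mN+1$, and the target has *DAGSize* at most $m$. Its query complexity is therefore polynomial in $m$ and $N$ at every stage. Each round adds one hypothesis and at most two interpretations of polynomial size, so the same holds for the simulation under *TreeSize*. □

## 8. Conclusions and future work

For learning from interpretations with clausal hypotheses, the choice between *TreeSize* and *DAGSize* changes which classes can be learned. The difference in query complexity can be exponential even when the numbers of clauses, literals and variables are small constants. Among the measures of Definition 1, the polynomial relation of Arias and Khardon is necessary as well as sufficient for transferring learnability, even in one direction.

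Three questions remain. First, our results do not cover learning from entailment, where the measure of size also applies to examples. Second, our bound for non-Horn hypotheses uses counterexamples of size $2^{O(\sqrt n)}$, and we do not know whether an exponential bound holds with counterexamples of polynomial size. Third, our hard expressions are neither range restricted nor constrained as a whole. They therefore do not decide whether the exponential dependence on the number of variables in the algorithm of Arias and Khardon (2002) is necessary.
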